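# Can a nonmeasurable rule decide the type of the mean?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cover, and later Kulkarni and Zeitouni, decided with finitely many errors whether a mean lies in a set such as the rationals, at the price of a null set of means where the test may fail. For measurable tests this price is unavoidable. We show that when tests need not be measurable, but must still succeed outside a Borel null event, the question is independent of ZFC. The exceptional set can be removed, by a randomized test for all laws on [0, 1] or by a nonrandomized one for normal laws, if and only if a certain domination principle holds. If it holds, every Borel functional of a law on the line has a strongly consistent randomized estimator. If it fails, the $F_\sigma$ criterion of Dembo and Peres remains necessary for analytic sets of means. Under the continuum hypothesis, one nonmeasurable rule identifies every atomless law exactly, in the limit, from its empirical measures. Under Carlson's measure extension axiom, arbitrary tests are no stronger than Borel tests for laws of finite entropy relative to a fixed law.

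*Keywords:* Hypothesis testing, empirical measure, discernibility, coupling, independence from ZFC.

## 1. Introduction

Let $x_1,x_2,\ldots$ be independent observations from an unknown law on $[0,1]$, and let $A$ be a given set of numbers. After each observation we announce whether the mean lies in $A$. The aim is to be wrong only finitely often, with probability one.

Cover (1973) achieved this for countable $A$, provided that one gives up on a Lebesgue null set $N\subset A^c$ of means. Kulkarni and Zeitouni (1991) reached the same conclusion under the following condition.

> **(KZ)** $A$ is an increasing union of sets $A_m$ such that, for some positive $\delta_m\to0$, the open $\delta_m$-neighbourhood of $A_m$ exceeds $A_m$ by a set of measure less than $m^{-2}$.

Dembo and Peres (1994) proved that two sets of means can be told apart exactly when they lie in disjoint $F_\sigma$ sets. In particular, $N$ cannot be empty when $A$ is the set of rationals. The exceptional set has been studied further by Koplowitz, Steif and Nerman (1995) and by Leshem (2026). For hypotheses on the whole law, see also Kulkarni and Zeitouni (1995) and Boeken et al. (2026).

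The obstruction comes from Baire's theorem, applied to the probability of announcing $A$ at time $n$. It therefore requires each decision to be measurable. The aim itself requires only that one event, that of infinitely many errors, be null. We ask whether the exceptional set is forced by this aim alone, and we find that the usual axioms of set theory do not settle the question.

Let $\mathcal M$ be the Polish space of laws on $\mathbb R$, with the Lévy metric $\rho$. A *rule* is a sequence of arbitrary functions $\varphi_n(u;x_1,\ldots,x_n)$, where the seed $u$ is uniform on $[0,1]$ and independent of the data. A rule is *nonrandomized* if it ignores $u$. It is *empirical* if, in addition, $\varphi_n$ depends only on the empirical measure $\mu_n=n^{-1}\sum_{i\le n}\delta_{x_i}$.

Throughout, "a.s. under $\mu$" means outside a **Borel** subset of $[0,1]\times\mathbb R^{\infty}$ of $\mathrm{Leb}\otimes\mu^{\infty}$-measure zero. Two sets $H_0,H_1\subset\mathcal M$ are *discernible* if some $\{0,1\}$-valued rule satisfies $\varphi_n=i$ for all large $n$, a.s. under each $\mu\in H_i$.

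Write $\mathbb N=\{0,1,\ldots\}$, and $f\le^*g$ if $f(k)\le g(k)$ for all large $k$. The answer is governed by the following statement.

**Assumption D.** There is a family $(g_u)_{u\in[0,1]}$ in $\mathbb N^{\mathbb N}$ such that every $f\in\mathbb N^{\mathbb N}$ satisfies $f\le^*g_u$ for almost every $u$.

Assumption D follows from the continuum hypothesis (CH) and from Martin's axiom (MA), and it fails in the random real model. No measurable family can satisfy it: given such a family, choose $f$ with $\mathrm{Leb}\{u:g_u(k)\ge f(k)\}\le2^{-k}$ and apply the Borel–Cantelli lemma. Our results thus leave the theory of measurable tests intact, and the rules below are not practical procedures.

Several ideas come from elsewhere. Under CH one can attach a countable set to each real so that any fixed real belongs to almost all of these sets. This goes back to Sierpiński and underlies the dart argument of Freiling (1986). Nonmeasurable families similar to $(g_u)$ govern Egorov's theorem for arbitrary functions (Pinciroli, 2006). Hardin and Taylor (2008) used well-orderings for prediction. Ben-David et al. (2019) found a learning problem, for finitely supported laws, whose solvability is independent of ZFC. Here the problem is a classical one about a coin or a normal mean, and we obtain exact equivalents. The main step is the converse direction, which extracts the family $(g_u)$ from any successful rule.

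In Section 2 we show that D holds if and only if the exceptional set can be removed, and that it then makes every Borel hypothesis decidable. Section 3 treats exact identification of the law. Section 4 treats hypotheses on which no regularity is imposed.

## 2. The decision rule and the main theorem

The Lévy distance is at most the uniform distance between distribution functions. By the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) and the Borel–Cantelli lemma, $\mu^\infty$-almost every sequence therefore satisfies

$$\rho(\mu_n,\mu)<n^{-1/3}\quad\text{for all large }n.\tag{2.1}$$

Call such a sequence *typical for $\mu$*. This is a Borel condition which does not involve the seed.

Suppose that D holds, and let $T$ be a Borel map from $\mathcal M$ to a Polish space. Its graph $\Gamma$ is a nonempty Borel set, so there is a continuous surjection $\pi:\mathbb N^{\mathbb N}\to\Gamma$. Put

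$$K_{u,j}=\pi\big(\{f: f(k)\le g_u(k)+j\text{ for all }k\}\big).$$

These are compact subsets of $\Gamma$, increasing in $j$. Fix a dense sequence in each of them.

At time $n$, find the least $j$ such that $K_{u,j}$ contains a pair $(\nu,t)$ with $\rho(\nu,\mu_n)<n^{-1/3}$. Take the first such pair in the dense sequence, and announce $\varphi_n=t$. If there is no such $j$, announce a fixed value. For each fixed $u$ this is a Borel rule, of the least-index kind used by Cover and by Dembo and Peres.

For a $\sigma$-finite Borel measure $\lambda$ on $\mathbb R$, let $\mathcal P(\lambda)$ be the Polish space of probability densities with the $L^1(\lambda)$ metric. We identify a density with its law.

**Theorem 1.** (a) *Suppose that D holds. For every Borel map $T$ from $\mathcal M$ to a Polish space, the rule above satisfies $\varphi_n\to T(\mu)$ a.s. under every $\mu\in\mathcal M$. An empirical rule does the same for all absolutely continuous $\mu$. In particular, any two disjoint analytic subsets of $\mathcal M$ are discernible.*

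(b) *Suppose that D fails. If two analytic subsets of $\mathcal P(\lambda)$ are discernible, then they lie in disjoint $F_\sigma$ subsets of $\mathcal P(\lambda)$.*

The proof uses two lemmas. The first lets the data supply the seed. Fix a well-ordering of $\mathbb R$, let $x_n^*$ be the least of $x_1,\ldots,x_n$ in this ordering, and let $\Phi$ be the standard normal distribution function.

**Lemma 1.** *Suppose that $\varphi_n(u;\mu_n)\to t$ for every $u\notin Z$ and every sequence typical for $\mu$. If $\Phi^{-1}(Z)$ is $\mu$-null, then the empirical rule $\varphi_n(\Phi(x_n^*);\mu_n)$ converges to $t$ a.s. under $\mu$. The same holds with eventual equality in place of convergence.*

**Proof.** Outside a Borel null set, the sequence is typical and no $\Phi(x_i)$ lies in $Z$. The sequence $x_n^*$ is nonincreasing in a well-ordering, so it is eventually constant. From then on, the empirical rule agrees with the original rule run with a fixed seed outside $Z$. □

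The second lemma draws samples from all densities out of one countable pool. This Poisson coupling is known (see Angel and Spinka, 2019).

**Lemma 2.** *On $\Omega=[0,1]$, with Lebesgue measure $P$, there are Borel functions $u$, $y_1,y_2,\ldots$ and $X^p_1,X^p_2,\ldots$ $(p\in\mathcal P(\lambda))$ such that, for all $p,q$ and $i$:*

(i) *$(u,X_1^p,X_2^p,\ldots)$ has law $\mathrm{Leb}\otimes p^{\infty}$;*

(ii) *almost surely, $X_i^p\in\{y_1,y_2,\ldots\}$;*

(iii) *$P(X_i^p\ne X_i^q)\le\|p-q\|_1$.*

**Proof.** Realize on $\Omega$, independently, a uniform variable $u$ and Poisson processes $\Pi_1,\Pi_2,\ldots$ on $\mathbb R\times(0,\infty)^2$, each with intensity $\lambda\otimes\mathrm{Leb}\otimes\mathrm{Leb}$. Let $(y_j)$ list the first coordinates of all their points.

Fix a Borel version of each $p$. Among the points $(x,v,t)$ of $\Pi_i$ with $v<p(x)$, the times $t$ form a Poisson process of rate one, with independent marks $x$ of density $p$. Let $X_i^p$ be the mark of the earliest point. This gives (i) and (ii).

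We have $X_i^p=X_i^q$ whenever the earliest point with $v<\max(p,q)(x)$ also satisfies $v<\min(p,q)(x)$. This fails with probability $\|p-q\|_1/\int\max(p,q)\,d\lambda\le\|p-q\|_1$. □

We also need the following theorem of Kechris, Louveau and Woodin (1987); see Kechris (1995, Theorem 21.22).

> Let $H_0,H_1$ be disjoint subsets of a Polish space, with $H_1$ analytic. If no $F_\sigma$ set contains $H_1$ and misses $H_0$, then there is a Cantor set $K\subset H_0\cup H_1$ in which $K\cap H_0$ is countable and dense.

**Proof of Theorem 1.** (a) Write $(\mu,T(\mu))=\pi(f)$, and let $Z$ be a Borel null set outside which $f\le^*g_u$. Fix $u\notin Z$ and a sequence typical for $\mu$. Then $(\mu,T(\mu))\in K_{u,j}$ for some $j$.

By (2.1), for all large $n$ the rule selects a pair $(\nu_n,t_n)\in K_{u,j}$ with $\rho(\nu_n,\mu)<2n^{-1/3}$. Every limit point of these pairs lies in $\Gamma$ and has first coordinate $\mu$, so it equals $(\mu,T(\mu))$. Compactness gives $t_n\to T(\mu)$. The rule thus succeeds on a product of two Borel sets of measure one.

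If $\mu$ is absolutely continuous, then $\Phi^{-1}(Z)$ is $\mu$-null and Lemma 1 applies. Finally, by Lusin's theorem two disjoint analytic sets are separated by a Borel set, and we may take $T$ to be its indicator.

(b) Suppose that $\varphi$ discerns two analytic sets $H_0,H_1$ which do not lie in disjoint $F_\sigma$ sets. We derive D.

*Step 1: a Cantor set.* Suppose that each $H_i$ were contained in an increasing union $\bigcup_mF_{i,m}$ of closed sets missing $H_{1-i}$. The two sets $\bigcup_m(F_{i,m}\setminus F_{1-i,m})$ would then be disjoint $F_\sigma$ sets containing $H_0$ and $H_1$. So, after exchanging labels if necessary, no $F_\sigma$ set contains $H_1$ and misses $H_0$. Take $K$ from the theorem just quoted, and write $Q=K\cap H_0=\{r_0,r_1,\ldots\}$.

*Step 2: a tree of densities.* For each finite sequence $s$ in $\mathbb N$ we choose a relatively open set $B_s\subset K$ and a point $q_s\in Q\cap B_s$. Start with $B_\emptyset=K$. Given $B_s$, $q_s$ and $k\in\mathbb N$, consider

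$$\Big\{p\in B_s:\ \|p-q_s\|_1<\frac{2^{-|s|}}{k+1}\Big\}\setminus\{r_{|s|}\}.$$

This set is relatively open, and it is nonempty because $K$ has no isolated points. Choose a nonempty relatively open $B_{sk}$ whose closure lies inside it, and choose $q_{sk}\in Q\cap B_{sk}$.

For $f\in\mathbb N^{\mathbb N}$, write $f|j=(f(0),\ldots,f(j-1))$. By compactness there is $p_f\in\bigcap_j\overline{B_{f|j}}$. It differs from every $r_j$, so $p_f\in H_1$. Moreover, $\|p_f-q_{f|j}\|_1\le2^{-j}/(f(j)+1)$. Lemma 2 gives

$$P\big(X_i^{p_f}\ne X_i^{q_{f|j}}\text{ for some }i\le f(j)\big)\le2^{-j}.\tag{2.2}$$

*Step 3: settling times.* For $\omega\in\Omega$, write

$$a_n^p(\omega)=\varphi_n\big(u(\omega);X_1^p(\omega),\ldots,X_n^p(\omega)\big).$$

Let $\tau_\omega(s)$ be the least $t\ge1$ such that $a_n^{q_s}(\omega)=0$ for all $n\ge t$, and put $\tau_\omega(s)=1$ if there is none. We make no claim that $\tau_\omega(s)$ is measurable in $\omega$.

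Fix $f$ with $f(j)\to\infty$. Outside a Borel null subset of $\Omega$, the following three statements hold:

1. For every $s$, $a_n^{q_s}=0$ for all large $n$.
2. $a_n^{p_f}=1$ for all large $n$.
3. For all large $j$, the first $f(j)$ terms of $X^{p_f}$ and $X^{q_{f|j}}$ agree.

The first two follow by pulling back countably many Borel null sets through the maps in Lemma 2(i). The third follows from (2.2) and the Borel–Cantelli lemma.

For such $\omega$ and all large $j$, we get $a_{f(j)}^{q_{f|j}}=a_{f(j)}^{p_f}=1$. The rule has therefore not yet settled on the sample from $q_{f|j}$ at time $f(j)$. That is,

$$f(j)<\tau_\omega(f|j)\quad\text{for all large }j.\tag{2.3}$$

*Step 4: domination.* Fix $\omega$ and a finite sequence $s$. Consider the functions $f$ which extend $s$ and satisfy $f(j)<\tau_\omega(f|j)$ for all $j\ge|s|$. By induction on $j$, they take only finitely many values at each $j$, so they are all bounded by one function $h_{\omega,s}$. Enumerate the finite sequences as $s_0,s_1,\ldots$, and put

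$$g_\omega(j)=\max_{i\le j}h_{\omega,s_i}(j).$$

Every $f$ satisfying (2.3) has $f\le^*g_\omega$. By Step 3, each $f$ tending to infinity is thus dominated by $g_\omega$ for almost every $\omega$. An arbitrary $f$ lies below $j\mapsto f(j)+j$, so D holds. □

**Corollary.** *Each of the following statements is equivalent to D.*

(i) *Some rule decides whether the mean is rational, for every law on $[0,1]$.*

(ii) *Some rule does so for every Bernoulli law.*

(iii) *Some nonrandomized rule does so for every law $N(\theta,1)$.*

(iv) *For some analytic $A,B\subset[0,1]$ not lying in disjoint $F_\sigma$ sets, the laws on $[0,1]$ with mean in $A$ are discernible from those with mean in $B$.*

(v) *For some Borel $A\subset[0,1]$ violating (KZ) and some null set $N\subset A^c$, the laws on $[0,1]$ with mean in $A$ are discernible from those with mean in $A^c\setminus N$.*

**Proof.** For Borel $A$, the laws having a finite mean in $A$ form a Borel subset of $\mathcal M$. So D implies all five statements, by Theorem 1(a). For (v), take the Liouville numbers in $[0,1]$. They form a null set of second category, whereas a null set satisfying (KZ) is of first category (Kulkarni and Zeitouni, 1991, Lemma 1).

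Now suppose that D fails. The Bernoulli and normal densities depend continuously on the mean in $L^1$. By Theorem 1(b), discernible analytic sets of means lie in disjoint $F_\sigma$ sets. This refutes (iv). It also refutes (i)–(iii), since the irrationals are not $F_\sigma$.

In (v) we may enlarge $N$ to a Borel null set. Discernibility then gives increasing closed sets $F_m\subset[0,1]$ with $A\subset\bigcup_mF_m\subset A\cup N$. Put $A_m=A\cap F_m$. Then $\overline{A_m}\setminus A_m\subset N$ is null, and the neighbourhoods of $A_m$ decrease to $\overline{A_m}$. Hence (KZ) holds, which refutes (v). □

**Remarks.** (1) The seed is needed in (i) and (ii), because a nonrandomized rule for a coin is automatically measurable.

(2) Rationality is only one of many equivalent questions. Take any Borel property of Lebesgue densities such that both it and its negation hold on $L^1$-dense sets. Examples are finite mean, compact support and boundedness. By Baire's theorem the two sets cannot both be $F_\sigma$. Theorem 1 shows that the property can be decided if and only if D holds.

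It remains to determine the status of the assumption. Let $\mathfrak c$ be the cardinality of the continuum. Let $\mathfrak b$ be the least size of a $\le^*$-unbounded subset of $\mathbb N^{\mathbb N}$, and $\operatorname{cov}(\mathcal N)$ the least number of null sets covering $[0,1]$.

**Lemma 3.** *MA, and hence CH, implies D. In turn, D implies $\operatorname{cov}(\mathcal N)\le\mathfrak b$. Consequently, if ZFC is consistent, D and the five statements of the Corollary are independent of ZFC.*

**Proof.** Under MA, $\mathfrak b=\mathfrak c$ and every set of fewer than $\mathfrak c$ reals is null (Martin and Solovay, 1970; Fremlin, 1984). Enumerate $[0,1]=\{u_\alpha\}$ and $\mathbb N^{\mathbb N}=\{f_\alpha\}$, $\alpha<\mathfrak c$, without repetition. Let $g_{u_\alpha}$ be a $\le^*$-bound for $\{f_\beta:\beta\le\alpha\}$. Then $f_\beta\le^*g_u$ outside the null set $\{u_\alpha:\alpha<\beta\}$.

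Next assume D, and take an unbounded family of size $\mathfrak b$. For $f$ in this family, the null sets $\{u:f\not\le^*g_u\}$ cover $[0,1]$, since no $g_u$ bounds the whole family.

Finally, CH is consistent relative to ZFC. So is $\mathfrak b<\operatorname{cov}(\mathcal N)$, which holds after adding $\aleph_2$ random reals to a model of CH (Bartoszyński and Judah, 1995, Chapter 7). □

## 3. Uncountable hypothesis testing

The rules of Cover and of Kulkarni and Zeitouni can also choose among countably many hypotheses. We now allow uncountably many. A family $H\subset\mathcal M$ is *identifiable in the limit* if some $\mathcal M$-valued rule satisfies $\varphi_n=\mu$ for all large $n$, a.s. under every $\mu\in H$.

Call a set $H$ *guessable* if there are countable sets $C_u\subset H$, $u\in[0,1]$, such that each member of $H$ lies in $C_u$ for almost every $u$. This depends only on the cardinality of $H$. It amounts to the existence of a Rothberger family of null sets indexed by $H$ (see Cichoń, 1989).

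Given such sets, we use Cover's rule on the list $C_u$. Enumerate $C_u$, and announce its first member $\nu$ with $\rho(\nu,\mu_n)<n^{-1/3}$. If there is none, announce a fixed law.

**Theorem 2.** (a) *Every guessable $H\subset\mathcal M$ is identifiable in the limit. An empirical rule suffices if its members are absolutely continuous.*

(b) *If $H\subset\mathcal P(\lambda)$ is identifiable in the limit, then it is guessable.*

(c) *An uncountable guessable set exists if and only if $\operatorname{cov}(\mathcal N)=\aleph_1$.*

(d) *Under CH, a single empirical rule identifies in the limit every atomless law on $\mathbb R$.*

**Proof.** (a) Let $\mu\in C_u$, and let the data be typical for $\mu$. For all large $n$, the law $\mu$ passes the test $\rho(\,\cdot\,,\mu_n)<n^{-1/3}$, while each of its finitely many predecessors in the list fails it. So the rule eventually announces $\mu$. Lemma 1 gives the empirical version.

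(b) On the space of Lemma 2, put

$$C_\omega=H\cap\big\{\varphi_n\big(u(\omega);y_{j_1}(\omega),\ldots,y_{j_n}(\omega)\big):\ n,j_1,\ldots,j_n\ge1\big\}.$$

This set is countable. Fix $p\in H$. For almost every $\omega$, the rule run on $X^p$ eventually announces $p$, and all the terms of $X^p$ are among the $y_j$. Hence $p\in C_\omega$.

(c) Suppose that null sets $N_\alpha$, $\alpha<\omega_1$, cover $[0,1]$. Let $\alpha(u)$ be the first index with $u\in N_\alpha$, and put $C_u=\{\beta:\beta\le\alpha(u)\}$. Then $\beta\in C_u$ outside the null set $\bigcup_{\alpha<\beta}N_\alpha$, so $\omega_1$ is guessable.

Conversely, take $\aleph_1$ members $h$ of a guessable set. The null sets $\{u:h\notin C_u\}$ cover $[0,1]$, because each $C_u$ is countable.

(d) Enumerate $[0,1]=\{u_\alpha\}$ and $\mathcal M=\{\nu_\alpha\}$, $\alpha<\omega_1$, without repetition. Put $C_{u_\alpha}=\{\nu_\beta:\beta\le\alpha\}$. For each $\mu$, the set $Z$ of seeds whose list omits $\mu$ is countable. If $\mu$ is atomless, then $\Phi^{-1}(Z)$ is $\mu$-null, and the proof of (a) and Lemma 1 apply. □

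**Remarks.** (1) For dominated families, identifiability in the limit depends on cardinality alone. Under MA and the negation of CH we have $\operatorname{cov}(\mathcal N)>\aleph_1$, so only countable sets of normal means can be identified. Yet D holds, and every Borel question about the mean can be decided.

(2) Identification does not require a small continuum. Suppose that $L$ is a Luzin set of size $\mathfrak c$, meaning that it meets every set of first category in a countable set. Such sets exist in Cohen models with arbitrarily large continuum. If $G\subset\mathbb R$ is a dense $G_\delta$ null set, then the lists $C_u=\{\ell\in L:u-\ell\notin G\}$ show that $L$, and hence $\mathcal M$, is guessable.

## 4. Arbitrary hypotheses

Theorem 1 concerns analytic hypotheses. Under suitable axioms, both extremes occur with no such restriction. For the negative side we use the following statement, which Carlson (1984) proved consistent relative to ZFC.

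**Assumption E.** For every countable family of subsets of $[0,1]$, Lebesgue measure has a countably additive extension to a $\sigma$-field containing that family.

**Theorem 3.** (a) *Under MA, any two disjoint subsets of $\mathcal M$ are discernible. An empirical rule suffices if their members are atomless.*

(b) *Assume E, and let $\lambda$ be a law on $\mathbb R$. Let $H_0,H_1$ be any sets of laws of finite relative entropy with respect to $\lambda$. If they are discernible, then they are discernible by a nonrandomized Borel rule.*

**Proof.** (a) Under MA, every subset of a separable metric space of size less than $\mathfrak c$ is $F_\sigma$ in that space. Also, every set of fewer than $\mathfrak c$ reals is null for every atomless law (see Fremlin, 1984).

Enumerate $[0,1]=\{u_\alpha\}$ and $\mathcal M=\{\nu_\alpha\}$, $\alpha<\mathfrak c$, without repetition, and put $\mathcal M_\alpha=\{\nu_\beta:\beta\le\alpha\}$. For each $\alpha$ there are closed sets $F_{\alpha,1},F_{\alpha,2},\ldots\subset\mathcal M$ covering $\mathcal M_\alpha\cap(H_0\cup H_1)$, each carrying a label $i$ such that its intersection with $\mathcal M_\alpha$ lies in $H_i$.

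With seed $u_\alpha$, announce the label of the first $F_{\alpha,j}$ at distance less than $n^{-1/3}$ from $\mu_n$, or $0$ if there is none. Suppose that $\mu\in\mathcal M_\alpha\cap H_i$ and that the data are typical. Since the sets are closed, the selected index settles at the first $j$ with $\mu\in F_{\alpha,j}$. That set has label $i$. For each $\mu$ this accounts for all but fewer than $\mathfrak c$ seeds, so the rule succeeds a.s. Lemma 1 gives the empirical version.

(b) Let $\varphi$ discern $H_0$ from $H_1$. On $\Omega=[0,1]$, with Lebesgue measure $P$, realize independent Borel variables $u$ and $y_{ij}$ $(i\ge1,\ 1\le j\le2^i)$, where $u$ is uniform and $y_{ij}$ has law $\lambda$. For $J=(j_1,\ldots,j_n)$ with $j_i\le2^i$, write $y_J=(y_{1j_1},\ldots,y_{nj_n})$.

By E, there is an extension $\tilde P$ of $P$ for which the countably many functions $\varphi_n(u;y_J)$ are measurable. Under $\tilde P$ the vector $y_J$ still has law $\lambda^n$. Choose Borel versions, with values in $[0,1]$, of

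$$\psi_{n,J}(x)=\tilde E\big[\varphi_n(u;y_J)\mid y_J=x\big],$$

and let $\psi_n$ be their average over $J$. We claim that

$$\int\psi_n\,d\mu^n\to e\qquad(\mu\in H_e,\ e=0,1).\tag{4.1}$$

The proof is by importance resampling. Fix $\mu\in H_e$ and a finite Borel version $p$ of $d\mu/d\lambda$. Put

$$w_i=2^{-i}\sum_jp(y_{ij}),\qquad W_n=w_1\cdots w_n,\qquad\kappa_i(j)=\frac{p(y_{ij})}{2^iw_i},$$

taking $\kappa_i$ uniform if $w_i=0$. Let

$$b_n(\omega)=\sum_J\varphi_n(u;y_J)\prod_{i\le n}\kappa_i(j_i).$$

Thus $b_n(\omega)$ is the probability of announcing $1$ when $\omega$ is held fixed and the indices $j_i$ are drawn independently from the $\kappa_i$. By the definition of $\psi_n$,

$$\int\psi_n\,d\mu^n=\tilde E[W_nb_n].\tag{4.2}$$

Split $p$ at the level $2^{i/2}$. The lower part has second moment at most $2^{i/2}$, so

$$E|w_i-1|\le2^{-i/4}+2\int_{\{p>2^{i/2}\}}p\,d\lambda.$$

These bounds are summable, because $\int p\log^+p\,d\lambda<\infty$. The $w_i$ are independent with mean one, so $E|W_{n+1}-W_n|=E|w_{n+1}-1|$. Hence $W_n$ converges in $L^1(P)$ to a Borel density $W$. The conditional expectation of $W$, given $u$ and the first $n$ rows of the array, is $W_n$.

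Now draw $\omega$ from $W\,dP$, and then draw $j_1,j_2,\ldots$ from the $\kappa_i$. For bounded Borel $h$, the expectation of $h(u,y_{1j_1},\ldots,y_{nj_n})$ is the average over $J$ of $E[h(u,y_J)\prod_{i\le n}p(y_{ij_i})]$. Each term equals $\int h\,du\,d\mu^n$. So $(u,y_{1j_1},y_{2j_2},\ldots)$ has law $\mathrm{Leb}\otimes\mu^\infty$.

Apply Fubini's theorem to the Borel null set outside which $\varphi$ succeeds. For $P$-almost every $\omega$ with $W(\omega)>0$, the rule settles at $e$ for almost every choice of indices. For fixed $\omega$, each decision depends on finitely many indices, so bounded convergence gives $b_n(\omega)\to e$. By dominated convergence under $\tilde P$,

$$\tilde E[W_nb_n]=\tilde E[Wb_n]+o(1)\to e.$$

With (4.2), this proves (4.1).

Finally, at time $n$ let $k=\lfloor\sqrt n\rfloor$. Average $\psi_k$ over $k$ disjoint blocks of $k$ observations, and announce $1$ if the average exceeds $1/2$. By (4.1) and Hoeffding's inequality, the error probability is at most $\exp(-k/8)$ for all large $n$. This is summable in $n$, so this Borel rule errs finitely often a.s. □

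**Remarks.** (1) Under E, the criterion of Dembo and Peres holds for arbitrary rules and arbitrary sets $A,B\subset[0,1]$ of means. Sufficiency is their theorem. For necessity, apply (b) to coins, with $\lambda$ the fair coin. The probability $v_n(\theta)$ that the resulting Borel rule announces $1$ is a polynomial in $\theta$. The sets where $v_n\le1/3$ eventually and where $v_n\ge2/3$ eventually are the required disjoint $F_\sigma$ sets. Under MA, by contrast, it is enough that $A$ and $B$ be disjoint.

(2) We do not know whether the entropy condition in (b) can be dropped.
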